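# On the largest step length of the boosted Difference-of-Convex Algorithm (DCA)

Claude

*Autonomous unpublished manuscript*

**Abstract.** The boosted DCA prolongs each DCA step by a multiple $\alpha$ of itself. When both convex components are $\mu$-strongly convex and $L$-smooth, with $\kappa=\mu/L\in(0,1)$, it is known to converge for every fixed $\alpha\le\min\{1,2\kappa\}$. We ask how far this range can be enlarged if the dimension is unrestricted. We construct problems on which the method cycles through non-stationary points whenever $1+\alpha$ exceeds $(1+\sqrt{\kappa/(1-\kappa)})^2$ for $\kappa<1/2$, or $2/(1-\kappa)$ for $\kappa\ge1/2$. Conversely, we prove an $O(1/N)$ bound on the smallest squared gradient norm whenever $1+\alpha$ is below this limit divided by $1.0035$. For $\kappa\ge0.514$ the bound holds for every step length below the limit. We also find the exact threshold when the subtracted component may be nonsmooth and, for $\kappa\le1/3$, when the first component may be nonsmooth.

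## 1 Introduction

We study the difference-of-convex problem
$$f^\star:=\inf_{x\in\mathbb R^n}f(x),\qquad f=f_1-f_2,$$
where $f^\star>-\infty$ and $f_i\in\mathcal F_{\mu,L_i}(\mathbb R^n)$. Here $\mathcal F_{\mu,L}$ denotes the closed proper $\mu$-strongly convex functions with $L$-Lipschitz gradient, and $L=\infty$ means that no smoothness is required. We always take $f_2$ real-valued. The method under study is the following.

> **Algorithm 1 (boosted DCA with fixed step length $\alpha\ge0$).** Given $x^1$, repeat for $k=1,2,\dots$:
> 1. Choose $g_2^k\in\partial f_2(x^k)$.
> 2. Let $y^k$ minimize $f_1(x)-\langle g_2^k,x\rangle$.
> 3. Put $d^k=y^k-x^k$ and $x^{k+1}=y^k+\alpha d^k$.

For $\alpha=0$ this is the DCA, whose worst case is analysed in [2, 13]. Boosting originates in [8, 4, 5], where $\alpha$ is found by a line search; see [3] for a recent lower bound in that setting. Abbaszadehpeivasti, de Klerk and Taylor [1, Theorem 1] treated a fixed $\alpha$. For $L_1=L_2=L$, $\kappa=\mu/L\in[0,1)$ and $\alpha\le\min\{1,2\kappa\}$, they proved
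$$\min_{1\le k\le N+1}\frac{\|\nabla f(x^k)\|^2}{L}\le\frac{f(x^1)-f^\star}{(1+\kappa\alpha)N+\frac1{2(1-\kappa)}}.\tag{1}$$
They also asked whether one of $L_1,L_2$ may be infinite, and whether the worst case is always a convex function of $\alpha$.

We investigate which step lengths admit any guarantee of this kind.

**Definition 1.** Fix $\mu>0$, $L_1$ and $L_2$.

- The step length $\alpha$ is *safe* if there is a constant $M=M(\mu,L_1,L_2,\alpha)$ such that every run of Algorithm 1, in every dimension, satisfies $\sum_{k\ge1}\|d^k\|^2\le M(f(x^1)-f^\star)$.
- It is *cycling* if, in some dimension, there are continuously differentiable $f_i\in\mathcal F_{\mu,L_i}$ with $f$ coercive, and a periodic run with $\nabla f\ne0$ at every $x^k$ and every $y^k$.

Since $g_2^k\in\partial f_1(y^k)$, one has $\|\nabla f_1(x^k)-g_2^k\|\le L_1\|d^k\|$ if $L_1<\infty$, and $\operatorname{dist}(\nabla f_2(y^k),\partial f_1(y^k))\le L_2\|d^k\|$ if $L_2<\infty$. A safe step length therefore gives an $O(1/N)$ bound as in (1). A cycling one excludes every bound that tends to zero.

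### Contributions of this paper

Let $0<\mu<L<\infty$, $\kappa=\mu/L$ and $\ell=\kappa/(1-\kappa)$. Define
$$\overline\alpha=\begin{cases}\ell+2\sqrt\ell,&\kappa<1/2,\\ 1+2\ell,&\kappa\ge1/2,\end{cases}\qquad\qquad\underline\alpha=\frac{\underline\gamma}{1-\kappa}-1,$$
where $\underline\gamma$ is the largest $\gamma\in(0,2]$ for which the strictly decreasing function
$$\Lambda(\gamma)=\sqrt{\frac2\gamma-1}+\sqrt{\kappa+\frac{2\kappa^2}\gamma}-\frac{1+\kappa}{1+\sqrt\kappa}$$
is nonnegative. Our main result concerns the function class of [1].

**Theorem 1.** *Let $L_1=L_2=L$.*

1. *Every $\alpha>\overline\alpha$ is cycling.*
2. *Every $\alpha\in[0,\underline\alpha)$ is safe.*
3. *One has $1+\underline\alpha\le1+\overline\alpha\le1.0035\,(1+\underline\alpha)$ for all $\kappa$, and $\overline\alpha-\underline\alpha=O(\kappa^{5/2})$ as $\kappa\to0$. Moreover, $\underline\alpha=\overline\alpha$ if $\kappa^2+2\kappa^{3/2}\ge1$, in particular if $\kappa\ge0.514$.*

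For small $\kappa$, the limit $2\kappa$ can thus be raised to about $2\sqrt\kappa$, and no further. With one nonsmooth component we obtain exact thresholds.

**Theorem 2.**

1. *Let $L_1=L$, $L_2=\infty$ and $\alpha^\star=\ell+\sqrt{\ell^2+2\ell}$. Every $\alpha\in[0,\alpha^\star)$ is safe, and every $\alpha>\alpha^\star$ is cycling.*
2. *Let $L_1=\infty$, $L_2=L$ and $\alpha^\star=\sqrt{b(2-b)}$, where $b\in(0,1)$ solves $b=\ell(1-b^2)$. Every $\alpha\in[0,\alpha^\star)$ is safe. If $\kappa\le1/3$, every $\alpha>\alpha^\star$ is cycling.*

The safe range in the second part allows $f_1$ to take the value $+\infty$, so it covers convex constraints. The points $y^k$ are then feasible, although the $x^k$ need not be.

| $\kappa$ | limit in (1) | $\underline\alpha$ | $\overline\alpha$ | $\alpha^\star$ for $L_2=\infty$ | $\alpha^\star$ for $L_1=\infty$ |
|---|---|---|---|---|---|
| 0.01 | 0.02 | 0.2111 | 0.2111 | 0.1526 | 0.1418 |
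| 0.1 | 0.2 | 0.7773 | 0.7778 | 0.5954 | 0.4555 |
| 0.25 | 0.5 | 1.4852 | 1.4880 | 1.2153 | 0.7169 |
| 0.5 | 1 | 2.9994 | 3 | 2.7321 | – |
| 0.75 | 1 | 7 | 7 | 6.8730 | – |

*Table 1: Rounded values of the step length limits.*

A planar example shows what goes wrong without strong convexity. It also answers the convexity question of [1] in the negative.

**Example 1.** Let $\mu=0$, $L_1=L_2=1$ and $\alpha>0$. In $\mathbb R^2=\mathbb C$, put $\psi=\frac12\arg(\alpha+\mathrm i)<\pi/4$ and
$$x^k=\mathrm i^k,\qquad y^k=\frac{\alpha+\mathrm i}{1+\alpha}\,\mathrm i^k,\qquad u^k=\varepsilon e^{\mathrm i\psi}\mathrm i^k .$$
With the squares $C_1=\operatorname{conv}\{y^k-u^k\}$ and $C_2=\operatorname{conv}\{u^k\}$, define two functions in $\mathcal F_{0,1}$ by
$$f_1(z)=\tfrac12\operatorname{dist}(z,C_1)^2,\qquad f_2(z)=\max_{v\in C_2}\left\{\langle v,z\rangle-\tfrac12\|v\|^2\right\}.$$
Their gradients are $z-\operatorname{proj}_{C_1}z$ and $\operatorname{proj}_{C_2}z$.

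For small $\varepsilon>0$, the vector $u^k$ makes an angle below $\pi/4$ with both $x^k-u^k$ and $y^k-u^k$. Hence $\nabla f_2(x^k)=u^k$, and $y^k$ is the only point at which $\nabla f_1=u^k$. Algorithm 1 therefore follows the 4-cycle $(x^k)$.

Let $\delta=\operatorname{dist}(1,\operatorname{conv}\{y^k\})>0$. As $\varepsilon\to0$, we have $f^\star\to0$, $f(x^k)\to\delta^2/2$ and $\|\nabla f(x^k)\|\to\delta$. So the ratio $\min_{k\le N+1}\|\nabla f(x^k)\|^2/(f(x^1)-f^\star)$ tends to $2$, which is the upper bound that smoothness already gives at $x^1$. The worst-case ratio is thus exactly $2$ for all $\alpha>0$ and $N\ge1$. At $\alpha=0$ it is at most $1/(N+\frac12)$ by (1), so it is not convex on $[0,1]$.

Cycles have been used to disprove convergence of momentum methods by Lessard, Recht and Packard [11] and by Goujaud, Dieuleveut and Taylor [9, 10]. We take from [10] the use of symmetric orbits and of squared distances to polytopes. For the heavy-ball method, [7] reports higher-dimensional cycles where no planar roots-of-unity cycle exists. Our convergence proof aggregates interpolation inequalities, as in performance estimation [6, 14]. Its weights form a Zames–Falb multiplier [15], a tool applied to first-order methods in [11, 12]. The main new ingredients are explicit orbits in which a one-dimensional profile travels through the coordinates, and a one-parameter family of multipliers that matches them exactly or nearly so.

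### Outline of this paper

Section 2 normalizes the problem and gives a criterion for cycling. Section 3 proves convergence, and Section 4 constructs the cycles of Theorem 1. Theorem 2 is proved in Section 5, and Section 6 lists what remains open. The appendix compares $\underline\alpha$ with $\overline\alpha$.

## 2 Interpolation conditions

Scaling $f_1$ and $f_2$ by a common factor does not change the iterates, so from now on $\mu=1$. Put
$$h=1+\alpha,\qquad\ell_i=\frac{1}{L_i-1}\ge0,\qquad\varphi_i=f_i-\tfrac12\|\cdot\|^2\in\mathcal F_{0,1/\ell_i}.$$
Thus $\ell_i=\ell$ if $L_i=L$, and $\ell_i=0$ if $L_i=\infty$. We have $f=\varphi_1-\varphi_2$. With $p^k=g_2^k-x^k$, Algorithm 1 reads
$$p^k\in\partial\varphi_2(x^k),\qquad p^k-d^k\in\partial\varphi_1(x^k+d^k),\qquad x^{k+1}=x^k+hd^k.\tag{2}$$
By [14, Theorem 4], subgradients $g_u\in\partial\varphi_i(u)$ and $g_v\in\partial\varphi_i(v)$ satisfy
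$$\varphi_i(u)\ge\varphi_i(v)+\langle g_v,u-v\rangle+\tfrac{\ell_i}2\|g_u-g_v\|^2.\tag{3}$$
On a symmetric orbit with constant function values, these conditions take a simple form.

**Lemma 1.** *Let $S$ be an orthogonal map with $S^K=I$ for some $K\ge2$. Given vectors $x$ and $p$, set*
$$d=\frac{Sx-x}h,\qquad q=x-\ell_2p,\qquad P=p-d,\qquad Q=x+d-\ell_1P.\tag{4}$$
*If $\langle p,q-S^jq\rangle>0$ and $\langle P,Q-S^jQ\rangle>0$ for all $j\not\equiv0\pmod K$, then $\alpha$ is cycling.*

*Proof.* There are finitely many inequalities and they are strict, so we may increase $\ell_1$ and $\ell_2$ slightly. This only shrinks the function classes, and lets us assume $\ell_1,\ell_2>0$. With $C_1=\operatorname{conv}\{S^jQ\}$ and $C_2=\operatorname{conv}\{S^jp\}$, define
$$\varphi_1(z)=\frac{\operatorname{dist}(z,C_1)^2}{2\ell_1},\qquad\varphi_2(z)=\max_{v\in C_2}\left\{\langle v,z\rangle-\tfrac{\ell_2}2\|v\|^2\right\}.$$
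Then $\varphi_i\in\mathcal F_{0,1/\ell_i}$, with gradients $(z-\operatorname{proj}_{C_1}z)/\ell_1$ and $\operatorname{proj}_{C_2}(z/\ell_2)$. The function $f$ is coercive, because $\varphi_1$ grows quadratically and $\varphi_2$ is Lipschitz.

By hypothesis, $P$ is normal to $C_1$ at $Q$, and $q$ is normal to $C_2$ at $p$. Hence $\nabla\varphi_1(x+d)=p-d$ and $\nabla\varphi_2(x)=p$. Both functions are $S$-invariant, so $x^k=S^{k-1}x$ solves (2).

If $d$ were zero, then $\langle p,q-Sq\rangle=-\frac{\ell_2}2\|p-Sp\|^2\le0$, so $d\ne0$. Finally,
$$\nabla f(x^k)=\nabla f_1(x^k)-\nabla f_1(y^k),\qquad\nabla f(y^k)=\nabla f_2(x^k)-\nabla f_2(y^k),$$
and both have norm at least $\|d\|$ by strong convexity. ∎

## 3 Sublinear convergence for long boosted steps

Long steps need not decrease $f$. For example, take $\varphi_1(x)=\max\{x,0\}^2/(2\ell)$, $\varphi_2(x)=x$ and $x^1=-1$. Then $f(x^2)-f(x^1)=\alpha^2/(2\ell)-h$, which is positive once $\alpha>\ell+\sqrt{\ell^2+2\ell}$. To go beyond this value, we use (3) between all pairs of iterates, with geometrically decaying weights.

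**Proposition 1.** *The step length $\alpha$ is safe if, for some $b\in[0,1)$, both of the following numbers are positive:*
$$\begin{aligned}\Pi_+&=2h\left[\ell_1(1-b)^2+\ell_2(1-b^2)\right]-(\alpha+b)^2,\\ \Pi_-&=2(1-\alpha+2\ell_1)\left[\ell_1(1+b)^2+\ell_2(1-b^2)\right]-\big((1+2\ell_1)(1+b)-h\big)^2.\end{aligned}$$

*Proof.* Fix $N$, and write $\Delta=f(x^1)-f^\star$ and $w^k=p^{k+1}-p^k$. The first two parts bound a quadratic form in $(w^k,d^k)$ by a multiple of $\Delta$. The third shows that this form is positive definite, uniformly in $N$.

**Part 1: the inequalities for $\varphi_1$.** Define
$$\begin{aligned}V_k&=\varphi_1(y^k)-\varphi_2(x^k)-\langle p^k,d^k\rangle,\\ D_k&=\varphi_2(x^k)-\varphi_2(x^{k+1})+h\langle p^{k+1},d^k\rangle,\\ E(w,d,d')&=\langle w,d\rangle+\langle d',\alpha d+d'\rangle+\tfrac{\ell_1}2\|w+d-d'\|^2.\end{aligned}$$
Since $y^{k+1}-y^k=\alpha d^k+d^{k+1}$, inequality (3) for $\varphi_1$ at $(u,v)=(y^k,y^{k+1})$ becomes
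$$E(w^k,d^k,d^{k+1})\le V_k-V_{k+1}+D_k.\tag{5}$$

At the last iteration, put $e=w^N+d^N$ and $z=y^N+\ell_1e$. Smoothness of $\varphi_1$, which is not needed if $\ell_1=0$, and convexity of $\varphi_2$ give
$$\begin{aligned}\varphi_1(z)&\le\varphi_1(y^N)+\ell_1\langle p^N-d^N,e\rangle+\tfrac{\ell_1}2\|e\|^2,\\ \varphi_2(z)&\ge\varphi_2(x^{N+1})+\langle p^{N+1},\ell_1e-\alpha d^N\rangle.\end{aligned}$$
Subtracting and using $f(z)\ge f^\star$ yields
$$E(w^N,d^N,0)\le V_N-f^\star+D_N.\tag{6}$$

At the first iteration, convexity gives $f^\star\le f(y^1)\le V_1\le f(x^1)-\|d^1\|^2$. Hence $\|d^1\|^2\le\Delta$ and
$$E(0,0,d^1)+V_1-f^\star\le(1+\tfrac{\ell_1}2)\Delta.\tag{7}$$

Now redefine $w^k=d^k=0$ for $k\notin\{1,\dots,N\}$. Adding (6), (7) and (5) for $1\le k<N$, we obtain
$$\sum_{k\in\mathbb Z}E(w^k,d^k,d^{k+1})-\sum_{k=1}^ND_k\le(1+\tfrac{\ell_1}2)\Delta.\tag{8}$$

**Part 2: the inequalities for $\varphi_2$.** For $1\le i\le j\le N$, inequality (3) for $\varphi_2$ at $(u,v)=(x^{j+1},x^i)$ gives
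$$\sum_{k=i}^jD_k\le h\sum_{i\le k\le l\le j}\langle w^k,d^l\rangle-\frac{\ell_2}2\sum_{k,l=i}^j\langle w^k,w^l\rangle.$$
Split $\{1,\dots,N\}$ into intervals by cutting each gap independently with probability $1-b$. Two indices $k,l$ then share an interval with probability $b^{|k-l|}$. Sum the last inequality over the intervals, take expectations, and insert the result in (8):
$$\sum_kE(w^k,d^k,d^{k+1})-h\sum_{k\le l}b^{l-k}\langle w^k,d^l\rangle+\frac{\ell_2}2\sum_{k,l}b^{|k-l|}\langle w^k,w^l\rangle\le(1+\tfrac{\ell_1}2)\Delta.\tag{9}$$

**Part 3: positivity.** The left side of (9) is a sum over coordinates, so we may treat the sequences as scalar. Let $\omega=e^{\mathrm i\theta}$, $\hat d=\sum_kd^k\omega^{-k}$ and $\hat w=\sum_kw^k\omega^{-k}$. By Parseval's identity, twice the left side is the mean over $\theta$ of
$$A|\hat d|^2+B|\hat w|^2+2\operatorname{Re}\big(R\,\overline{\hat w}\,\hat d\big),$$
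where
$$A=2+2\ell_1+2(\alpha-\ell_1)\cos\theta,\quad B=\ell_1+\frac{\ell_2(1-b^2)}{|1-b\omega|^2},\quad R=1+\ell_1(1-\omega)-\frac h{1-b\omega}.$$
Multiplying the determinant $AB-|R|^2$ by $|1-b\omega|^2$ gives
$$A\left[\ell_1|1-b\omega|^2+\ell_2(1-b^2)\right]-\left|(1+\ell_1-\ell_1\omega)(1-b\omega)-h\right|^2.$$
In each of the two terms, $\omega^{\pm2}$ has coefficient $(\ell_1-\alpha)\ell_1b$. Their difference is therefore affine in $\cos\theta$. It equals $\Pi_\pm$ at $\omega=\pm1$, so it is positive for all $\theta$.

Since $B\ge0$, the form is positive definite for every $\theta$, and uniformly so by compactness. The left side of (9) is thus at least $c\sum_{k=1}^N\|d^k\|^2$, where $c>0$ depends only on $\alpha,b,\ell_1,\ell_2$. ∎

*Proof of Theorem 1, part 2.* Let $s=\sqrt\kappa$ and $\gamma=(1-\kappa)h$, so that $1-\kappa\le\gamma<\underline\gamma$. Put
$$\rho=\sqrt{\gamma+2\kappa},\qquad\sigma=\sqrt{2-\gamma},\qquad z_\pm=\frac{(\rho\pm s\sigma)^2}{(1+\kappa)^2},\qquad z_0=2-\frac\gamma{(1+s)^2}.$$
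For $\ell_1=\ell_2=\ell$, the two numbers in Proposition 1 factor as
$$\begin{aligned}(1-\kappa)^2\,\Pi_+&=\big((1+s)^2(1-b)-\gamma\big)\big(\gamma-(1-s)^2(1-b)\big),\\ (1-\kappa)^2\,\Pi_-&=(1+\kappa)^2(1+b-z_-)(z_+-1-b).\end{aligned}$$
The second factor of $\Pi_+$ is positive, since $\gamma\ge1-s^2$. So it suffices to choose $1+b$ strictly between $\max\{1,z_-\}$ and $\min\{z_+,z_0\}$. Four inequalities show that this is possible.

- $z_-<z_+$, because $\sigma>0$.
- $1<z_+$, because $(\rho+s\sigma)^2>\rho^2+\kappa\sigma^2=(1-\kappa)\gamma+4\kappa\ge(1+\kappa)^2$.
- $1<z_0$, because $\gamma<(1-\kappa)(1+\overline\alpha)<(1+s)^2$. Here we use $\underline\alpha\le\overline\alpha$, which is proved in the appendix.
- $z_-<z_0$, because $2-z_-=(\sigma+s\rho)^2/(1+\kappa)^2$ and $\Lambda(\gamma)>0$. ∎

## 4 Cycles of the boosted DCA

In the orbits below, all but two coordinates follow the same scalar profile, each one iteration behind its neighbour. The remaining two rotate slowly.

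**Definition 2.** A *front* is a pair of real sequences $(x_k,p_k)_{k\in\mathbb Z}$ that converges geometrically to $(0,0)$ as $k\to-\infty$, and geometrically to some $(x_\infty,p_\infty)$ as $k\to+\infty$. Define $d_k,q_k,P_k,Q_k$ by (4), with $S$ the shift $(Sx)_k=x_{k+1}$. For $j\in\mathbb Z$, set
$$G(j)=\sum_kp_k(q_k-q_{k+j}),\qquad H(j)=\sum_kP_k(Q_k-Q_{k+j})+\frac j2(\ell_2-\ell_1)p_\infty^2.$$

**Lemma 2.** *Let $a>0$ be such that $a_i:=a(1-\ell_ia)/2>0$ for $i=1,2$. Suppose that a front, a number $\varepsilon>0$ and a number $\beta\in\mathbb R$ satisfy*
$$G(j)+\varepsilon(a_2j^2-\beta j)>0,\qquad H(j)+\varepsilon\Big(a_1j^2-\beta j+\frac{1+a}hj\Big)>0\tag{10}$$
*for all integers $j\ne0$. Then $\alpha$ is cycling.*

*Proof.* We apply Lemma 1 with $K=4m$, for large $m$, on an orthogonal sum of two blocks. The inner products in that lemma are the sums of the contributions of the blocks.

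**First block.** Take the real sequences with $v_{k+2m}=-v_k$, with inner product $\sum_{-m<k\le m}v_kv'_k$. The shift $S$ is orthogonal on this space, and $S^K=I$. Let $x'$ and $p'$ agree with $x_k-x_\infty/2$ and $p_k-p_\infty/2$ for $-m<k\le m$, and define $q',P',Q'$ by (4).

These sequences are bounded, and have bounded variation over a period, uniformly in $m$. Both contributions are therefore $O(|j|)$, uniformly in $m$.

Now fix $j$. For $|k|\le m+|j|+1$, the entries $x'_k,p'_k$ differ from $x_k-x_\infty/2$ and $p_k-p_\infty/2$ by amounts that are geometrically small in $m$. Since $\sum_k(q_k-q_{k+j})=-jq_\infty$ and $Q_\infty=q_\infty+(\ell_2-\ell_1)p_\infty$, we obtain, as $m\to\infty$,
$$\langle p',q'-S^jq'\rangle\to G(j)+\tfrac j2p_\infty q_\infty,\qquad\langle P',Q'-S^jQ'\rangle\to H(j)+\tfrac j2p_\infty q_\infty.$$

**Second block.** On $\mathbb C$, let $S$ be multiplication by $e^{\mathrm i\theta}$, with $\theta=2\pi/K$. Put
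$$\beta'=\beta+\frac{p_\infty q_\infty}{2\varepsilon},\qquad x''=\frac{\sqrt\varepsilon}\theta,\qquad p''=(a+\mathrm i\beta'\theta)x''.$$
Then (4) gives
$$\overline{p''}q''=\frac\varepsilon{\theta^2}\left[2a_2-\mathrm i\beta'\theta+O(\theta^2)\right],\qquad\overline{P''}Q''=\frac\varepsilon{\theta^2}\left[2a_1+\mathrm i\Big(\frac{1+a}h-\beta'\Big)\theta+O(\theta^2)\right].$$
In this block,
$$\langle u,v-S^jv\rangle=\operatorname{Re}(\bar uv)(1-\cos j\theta)+\operatorname{Im}(\bar uv)\sin j\theta.$$
For fixed $j$, the two contributions therefore tend to $\varepsilon(a_2j^2-\beta'j)$ and $\varepsilon(a_1j^2-\beta'j+\frac{1+a}hj)$. For $|j|\le K/2$ we have $1-\cos j\theta\ge2j^2\theta^2/\pi^2$. So for large $m$, both contributions are at least $cj^2-c'|j|$, with $c,c'>0$ independent of $m$.

**The sum.** By these uniform bounds, there is a $J$, independent of $m$, such that both sums are positive for $J<|j|\le K/2$. For each of the finitely many $j$ with $0<|j|\le J$, the sums converge to the left sides of (10). Hence Lemma 1 applies for large $m$. ∎

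**Corollary 1.** *Let $\ell_1\le\ell_2$. Suppose that a front with nonconstant $(x_k)$ satisfies $G\ge0$ and $H\ge0$ at the step length $\alpha_0$. Then every $\alpha>\alpha_0$ is cycling.*

*Proof.* Keep the front fixed. The function $G$ does not depend on $\alpha$, while $d=\vartheta d^0$, where $d^0$ corresponds to $\alpha_0$ and $\vartheta=(1+\alpha_0)/(1+\alpha)\in(0,1)$.

For $j\ne0$, $H(j)$ is a quadratic polynomial in $\vartheta$ with leading coefficient $-\frac{1+\ell_1}2\sum_k(d^0_k-d^0_{k+j})^2<0$. It is nonnegative at $\vartheta=1$. At $\vartheta=0$ it equals
$$G(j)+\frac{\ell_2-\ell_1}2\sum_k(p_k-p_{k+j})^2\ge0.$$
Hence $H(j)>0$ at the step length $\alpha$.

Take $\beta=0$ and any $a$ allowed in Lemma 2. The first inequality in (10) holds. The expression $a_1j^2+\frac{1+a}hj$ is negative for only finitely many $j$, so the second holds for small $\varepsilon$. ∎

*Proof of Theorem 1, part 1.* Suppose first that $\kappa\ge1/2$. Then $\alpha>\overline\alpha$ means $1-2/h>\kappa$. The functions $f_1=\frac L2x^2$ and $f_2=\frac L2(1-\frac2h)x^2$ lie in $\mathcal F_{\mu,L}(\mathbb R)$ and give $x^{k+1}=-x^k$.

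Now let $\kappa<1/2$, and put $r=\sqrt\ell<1$. We apply Corollary 1 at $\alpha_0=\overline\alpha$, that is, at $h=(1+r)^2$. The front and the sequences derived from it are as follows.

| | $x_k$ | $p_k$ | $d_k$ | $q_k$ | $P_k$ | $Q_k$ |
|---|---|---|---|---|---|---|
| $k\le0$ | $(1+r)(-r)^{1-k}$ | $0$ | $(-r)^{-k}$ | $x_k$ | $(-r)^{1-k}/r$ | $(1-r)(-r)^{-k}$ |
| $k\ge1$ | $1+r$ | $1/r$ | $0$ | $1$ | $1/r$ | $1$ |

Clearly $G(j)=0$ for $j\ge0$. For $m\ge1$,
$$G(-m)=\frac1r\sum_{l=0}^{m-1}(1-q_{-l})=\frac mr+1-(-r)^m>0.$$
Next, $H(j)=T(j)-T(0)$, where
$$T(j)=\sum_kP_k(1-Q_{k+j})=\sum_{l\ge0}P_{-l-j}\big(1-(1-r)(-r)^l\big).$$
The formula $P_k=(-r)^{1-k}/r$ also holds at $k=1$. For $j\ge-1$ we therefore get
$$T(j)=\frac{(-r)^{1+j}}r\left(\frac1{1+r}-\frac{1-r}{1-r^2}\right)=0.$$
For $m\ge1$,
$$r\,T(-1-m)=\sum_{l=0}^{m-1}\big(1-(1-r)(-r)^l\big)+\frac{1-(-r)^m}{1+r}>0.$$
Thus $G\ge0$ and $H\ge0$, as required. ∎

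## 5 Consequences for nonsmooth components

*Proof of Theorem 2, part 1.* Here $\ell_1=\ell$ and $\ell_2=0$, and $\alpha^\star$ is the positive root of $\alpha^2=2\ell(1+\alpha)$. With $b=0$, Proposition 1 gives $\Pi_\pm=2\ell h-\alpha^2$. So every $\alpha<\alpha^\star$ is safe. (The usual sufficient decrease argument also gives this half.)

For $\alpha>\alpha^\star$, apply Lemma 2 to the zero front, with $\varepsilon=1$ and $a=\alpha/(\ell h)<1/\ell$. Condition (10) holds if $|\beta|<a_2$ and $|\frac{1+a}h-\beta|<a_1$. Such a $\beta$ exists, because
$$h(a_1+a_2)-(1+a)=\frac{\alpha^2}{2\ell h}-1>0.\qquad∎$$

*Proof of Theorem 2, part 2.* Here $\ell_1=0$ and $\ell_2=\ell$. With $b$ as in the statement, Proposition 1 gives
$$\Pi_\pm=2(1\pm\alpha)b-(\alpha\pm b)^2=b(2-b)-\alpha^2.$$
So every $\alpha<\alpha^\star$ is safe. For the converse, let $\kappa\le1/3$. We verify the hypothesis of Corollary 1 at $\alpha=\alpha^\star$.

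**Part 1: the front.** Put $r=b/\alpha$ and $t=\alpha b$. The relation $\alpha^2=b(2-b)$ gives
$$2-b=\frac\alpha r=\frac2{1+r^2},\qquad h=\frac{(1+r)^2}{1+r^2},\qquad\frac h\ell+1+t=\frac{h(1-t)}{b(1-b)}.\tag{11}$$
Since $\ell\le1/2$, we have $t<b\le\sqrt2-1$ and $r<0.52$. In particular, $b+t$, $b+r$ and $r+t$ are all less than $1$.

Write $\dot v_k=v_{k+1}-v_k$. Let $d_k=(-r)^{-k}$ for $k\le0$, and $d_k=(-t)^k$ for $k\ge0$. Define the front by $\dot x_k=hd_k$ and by the column for $\ell\dot p_k$ below. The other columns follow from (4) and (11).

| | $\ell\dot p_k$ | $\dot q_k$ | $\dot P_k$ | $\dot Q_k$ |
|---|---|---|---|---|
| $k<0$ | $0$ | $hd_k$ | $\frac{1+r}rd_k$ | $(1-b)d_{k+1}$ |
| $k=0$ | $\alpha$ | $1$ | $\frac{1+r}r$ | $\alpha(1-b)$ |
| $k>0$ | $hd_k$ | $0$ | $\frac{h(1-t)}{b(1-b)}d_k$ | $\alpha(1-b)d_k$ |

**Part 2: the sign of $G$.** We have $p_k=0$ for $k\le0$ and $q_k=q_\infty$ for $k\ge1$. Bounding the alternating sums gives
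$$\ell p_k\ge\alpha-ht=\alpha(1-b-t)>0\quad(k\ge1),\qquad q_\infty-q_k\ge1-hr=1-b-r>0\quad(k\le0).$$
Hence $G(j)=\sum_{k\ge1}p_k(q_\infty-q_{k+j})\ge0$. We also note that $q_\infty>0$ and $\ell p_\infty=\alpha(1-b)/(1+t)$.

**Part 3: the sign of $H$.** Let $\Gamma_i=\sum_k\dot P_k\dot Q_{k+i}$. Substituting $P_k=\sum_{l<k}\dot P_l$ in the definition of $H$ yields
$$H(j)-H(j-1)=\frac\ell2p_\infty^2-\sum_{i\ge j}\Gamma_i.\tag{12}$$
Define $\Phi_+(z)=\sum_{i\ge0}\Gamma_iz^i$ and $\Phi_-(z)=\sum_{i\ge1}\Gamma_{-i}z^{i-1}$.

Summing the terms $\dot P_k\dot Q_l$ over the ranges $k\le0\le l$, $k\le l<0$ and $0<k\le l$ gives
$$\Phi_+(z)=(2-b)\left[\frac{(1+r)(1-b)}{(1+rz)(1+tz)}-\frac{1+r}{2(1+rz)}+\frac{hbt}{(1+t)(1+tz)}\right].$$
The ranges $l<k\le0$, $l<0<k$ and $0\le l<k$ give
$$\Phi_-(z)=h\left[\frac1{r(1+r)(1+rz)}-\frac{\alpha(1-t)z}{(1+rz)(1+tz)}-\frac{\alpha^2}{(1+t)(1+tz)}\right].$$
We have $\Phi_+(0)>0$ since $b<1/2$, and $\Phi_-(0)>0$ since $r(1+r)<1$ and $\alpha<1$. Using $hb=b+t$ and $t^2=b^3(2-b)$, we find
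$$\Phi_+(1)=\frac{(2-b)(1-2b+t^2)}{2(1+t)^2}=\frac{(2-b)(1-b)^2(1-b^2)}{2(1+t)^2}=\frac\ell2p_\infty^2.$$
As $\sum_i\Gamma_i=p_\infty x_\infty$, it follows that $\Phi_-(1)=p_\infty(q_\infty+\frac\ell2p_\infty)>0$.

By (12), $H(-1)=H(0)=0$. Moreover, for $m\ge1$, the values $H(m)$ and $H(-1-m)$ are the coefficients of $z^{m-1}$ in $\Phi_+(z)/(1-z)^2$ and $\Phi_-(z)/(1-z)^2$, respectively. Each of these two functions has the form
$$\frac{n_0+n_1z}{1-z}\cdot\frac1{1-(1-r-t)z-(r+t-rt)z^2-rtz^3},$$
where the last denominator is $(1-z)(1+rz)(1+tz)$. The signs of $\Phi_\pm(0)$ and $\Phi_\pm(1)$ show that $n_0>0$ and $n_0+n_1>0$. Both factors therefore have nonnegative Taylor coefficients, and $H\ge0$. ∎

## 6 Conclusion and discussion

For small $\kappa$, the boosted DCA tolerates fixed step lengths up to $(2+o(1))\sqrt\kappa$ if both components are smooth, and up to $(\sqrt2+o(1))\sqrt\kappa$ if only one is. Beyond these limits it can cycle, so no refinement of the analysis in [1] can give a guarantee there. Our results concern the range of step lengths. We have not optimized the constant $M$, and we do not claim that steps near the limit are the fastest.

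Several questions remain.

1. For $L_1=L_2$ and $\kappa^2+2\kappa^{3/2}<1$, we have not determined the exact threshold. Theorem 1 leaves a gap of at most $0.35\%$ in $1+\alpha$.
2. For $L_1=\infty$ and $\kappa>1/3$, we only prove that step lengths below $\alpha^\star$ are safe. The borderline step lengths themselves are not covered by either theorem.
3. The cycles in part 1 of Theorem 2 are planar, since the first block vanishes there. Those built from nonzero fronts have a dimension proportional to their period. Longer steps may be safe for those two classes in a fixed dimension.

## Appendix: proof of Theorem 1, part 3

Put $s=\sqrt\kappa$, $c=\sqrt{1-\kappa}$ and $\overline\gamma=(1-\kappa)(1+\overline\alpha)$. Then $(1+\overline\alpha)/(1+\underline\alpha)=\overline\gamma/\underline\gamma$.

Suppose first that $\kappa\le1/2$. Then $\overline\gamma=(c+s)^2$ and $2-\overline\gamma=(c-s)^2$. With
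$$\rho=\sqrt{1+2sc+2s^2},\qquad\tau=\frac{2+s+s^2-c(1-s)}{1+s},$$
direct expansion using $c^2=1-s^2$ gives
$$(c+s)\Lambda(\overline\gamma)=s(\rho-\tau),\qquad\tau^2-\rho^2=\frac{2(1+s^2)(1-c)^2}{(1+s)^2}.$$
Since $c\ge s$, we have $\tau>\rho\ge\sqrt{1+4s^2}\ge1+s^2$. Hence
$$0<-(c+s)\Lambda(\overline\gamma)\le\delta:=\frac{s(1-c)^2}{(1+s)^2}\le\frac{(1-c)^2}4.$$
In particular, $\underline\gamma<\overline\gamma$ and $\Lambda(\underline\gamma)=0$.

The second term of $\Lambda$ decreases in $\gamma$, so
$$\sqrt{2/\underline\gamma-1}\le\sqrt{2/\overline\gamma-1}-\Lambda(\overline\gamma)\le\frac{c-s+\delta}{c+s}.$$
Squaring yields
$$\overline\gamma/\underline\gamma\le1+(c-s)\delta+\delta^2/2.$$
As $\delta=O(\kappa^{5/2})$, the asymptotic claim follows.

Let $c_0=1/\sqrt2$. The function $c-\sqrt{1-c^2}$ is convex on $[c_0,1]$, so $c-s\le(c-c_0)/(1-c_0)$. Together with $(c-c_0)(1-c)^2\le\frac4{27}(1-c_0)^3$, this gives
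$$(c-s)\delta+\frac{\delta^2}2\le\frac{(1-c_0)^2}{27}+\frac{(1-c_0)^4}{32}<0.0035.$$

Now let $\kappa\ge1/2$, so that $\overline\gamma=2\ge\underline\gamma$. The function $\Lambda$ increases with $s$, because $s\sqrt{1+2s^2/\gamma}$ has derivative at least $1$ and $(1+s^2)/(1+s)$ has derivative below $1$. Thus $\underline\gamma$ is nondecreasing in $\kappa$, and the bound obtained at $\kappa=1/2$ persists. Finally, $\Lambda(2)\ge0$ is equivalent to $s^2(1+s)^2\ge1+s^2$, that is, to $\kappa^2+2\kappa^{3/2}\ge1$. ∎

## References

1. H. Abbaszadehpeivasti, E. de Klerk, A. Taylor. On the convergence rate of the boosted Difference-of-Convex Algorithm (DCA). arXiv:2510.16569, 2025.
2. H. Abbaszadehpeivasti, E. de Klerk, M. Zamani. On the rate of convergence of the difference-of-convex algorithm (DCA). *J. Optim. Theory Appl.* 202, 2024.
3. N. T. An. Secant acceleration of DC iterations. arXiv:2612.00895, 2026.
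4. F. J. Aragón Artacho, R. M. T. Fleming, P. T. Vuong. Accelerating the DC algorithm for smooth functions. *Math. Program.* 169, 2018.
5. F. J. Aragón Artacho, P. T. Vuong. The boosted difference of convex functions algorithm for nonsmooth functions. *SIAM J. Optim.* 30, 2020.
6. Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.
7. K. Fotopoulos, M. Helcig, K. Deck, J. Alsbach. Non-acceleration of the heavy-ball method in 1D. arXiv:2610.25104, 2026.
8. M. Fukushima, H. Mine. A generalized proximal point algorithm for certain non-convex minimization problems. *Int. J. Systems Sci.* 12, 1981.
9. B. Goujaud, A. Dieuleveut, A. Taylor. Counter-examples in first-order optimization: a constructive approach. arXiv:2303.10503, 2023.
10. B. Goujaud, A. Taylor, A. Dieuleveut. Provable non-accelerations of the heavy-ball method. arXiv:2307.11291, 2023.
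11. L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. *SIAM J. Optim.* 26, 2016.
12. D. Pasechnyuk-Vilensky, M. Takáč. Two answers on heavy-ball dynamics. arXiv:2610.09912, 2026.
13. T. Rotaru, P. Patrinos, F. Glineur. Improved convergence rates for the difference-of-convex algorithm. arXiv:2403.16864, 2024.
14. A. Taylor, J. Hendrickx, F. Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* 161, 2017.
15. G. Zames, P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control* 6, 1968.
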